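# Marginal and posterior distributions of trait allocation models from a single coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghilotti, Camerlenghi, Rigon and Guindani (2025) obtained the marginal and posterior distributions of partially exchangeable trait allocation models under completely random vector priors. We give a short proof of both results in their most general form, which allows any number of groups, any Polish parameter space, and finitely or infinitely many traits. The proof evaluates the functional that defines the prior at one test function and reads off one coefficient of a power series. It needs no shrinking neighborhoods, no Palm calculus, no recursion over subjects, and none of the structure theorems for Poisson processes. The same two steps cover an arbitrary prior on the total number of traits.

***Keywords:*** Completely random vectors, generating functions, Indian buffet process, partial exchangeability, trait allocation models.

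## 1 Introduction

Trait allocation models describe each subject through counts attached to a collection of traits that is not known in advance. Their prototype is the Indian buffet process (Griffiths and Ghahramani, 2011), which Thibaux and Jordan (2007) connected to completely random measures. General count distributions were treated by James (2017) and Broderick et al. (2018). For grouped data, Shen et al. (2024) studied two populations, and Ghilotti et al. (2025) developed a general theory based on completely random vectors (CRVs), recently applied to biodiversity by Stolf et al. (2026). The main result of that theory has two parts. One is a formula for the law of the sample, called the partially exchangeable trait probability function (pETPF). The other is a decomposition of the posterior into observed and unseen traits.

Results of this kind have been proved in three ways. Ghilotti et al. (2025) surround the observed labels with small balls, apply inclusion–exclusion and let the radius vanish, once for the marginal and once for the posterior. James (2017) combines an exponential change of measure with a Palm disintegration, and Beraha et al. (2025) carry Palm calculus beyond Poisson priors. The simplest argument we know is that of Broderick et al. (2018, Theorem 3.1 and Corollary 3.2), written for a single group. It rests on the marking theorem, on the independence of thinned Poisson processes, and on the representation of a finite Poisson process as an independent and identically distributed (iid) sample.

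We show that the result follows directly from the formula that defines the prior. We attach one weight to each unseen trait and another to each observed trait, and compute the expected product of all the weights. If the second weight is linear in $t_1,\dots,t_k$, the coefficient of $t_1\cdots t_k$ gives the joint law of the observed and unseen traits on the event that exactly $k$ are observed. The marginal and the posterior are the two factors of this joint law.

Both steps have classical origins. The first is the conditioning with which Kingman (1993, Section 5.2) proves the marking theorem. The second is an elementary form of the passage from a generating functional to Janossy measures (Moyal, 1962; Daley and Vere-Jones, 2003, Chapter 5). Joint generating functionals are also a standard route to posteriors in multi-target tracking (Mahler, 2003; Williams, 2015). Our contribution is to arrange these two steps so that they make up the whole proof, even with infinitely many latent traits.

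Section 2 recalls the model. Section 3 states and proves the general theorems. Section 4 compares the proof with earlier ones and removes the Poisson assumption on the number of traits, and Section 5 is a brief discussion. The Supplementary Material checks the special cases and the extension.

## 2 Background on partially exchangeable trait allocation models

Let $\mathbb X$ be a Polish space of labels and $\mathbb S$ a Polish space of parameters. There are $d$ groups, of sizes $n_1,\dots,n_d$, and $n=\sum_q n_q$. The latent traits form a finite or infinite random sequence of pairs $(\tilde X_j,\boldsymbol\theta_j)$, where $\boldsymbol\theta_j=(\theta_{j1},\dots,\theta_{jd})\in\mathbb S^d$. Put $\tilde\Psi=\sum_j\delta_{(\tilde X_j,\boldsymbol\theta_j)}$.

Fix $\lambda>0$, a non-atomic probability measure $P_0$ on $\mathbb X$ and a $\sigma$-finite measure $\rho_d$ on $\mathbb S^d$, and let $\nu=\lambda P_0\otimes\rho_d$. The Poisson process prior $\tilde\Psi\sim\mathrm{PP}(\rho_d,\lambda,P_0)$ is specified by

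$$
\mathbb E\prod_j g(\tilde X_j,\boldsymbol\theta_j)=\exp\Big\{-\int(1-g)\,\mathrm d\nu\Big\}
\qquad\text{for all measurable } g:\mathbb X\times\mathbb S^d\to[0,1].
\tag{1}
$$

This is the usual Laplace functional, written with $g=e^{-f}$. Functions with zeros are included by monotone convergence along $g+\varepsilon(1-g)$. Formula (1) specifies a prior because two point processes with the same Laplace functional have the same law (Last and Penrose, 2017, Proposition 2.10). Our proofs use no other fact about point processes.

*Example 1 (Completely random vectors).* Let $\mathbb S=(0,\infty)$ and $\int\min\{\|\boldsymbol\theta\|,1\}\rho_d(\mathrm d\boldsymbol\theta)<\infty$. The prior $\mathrm{CRV}(\rho_d,\lambda,P_0)$ is the law of the vector $\tilde{\boldsymbol\mu}$ with components $\tilde\mu_q=\sum_j\theta_{jq}\delta_{\tilde X_j}$. Its Lévy–Khintchine formula is (1) with $g(x,\boldsymbol\theta)=\exp\{-\sum_q\theta_qf_q(x)\}$.

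*Example 2 (Finite completely random vectors).* Suppose there are $N\sim\mathrm{Poisson}(\lambda)$ traits, drawn independently from $P_0\otimes H^{(d)}$ for a probability measure $H^{(d)}$. With $s=\int g\,\mathrm d(P_0\otimes H^{(d)})$, the left side of (1) equals $\mathbb E s^N=e^{-\lambda(1-s)}$. So (1) holds with $\rho_d=H^{(d)}$. The law of $\tilde{\boldsymbol\mu}$ is then denoted by $\mathrm{FCRV}(H^{(d)},\lambda,P_0)$.

We turn to the observations. Let $P(\cdot\,;\theta)$ be a probability mass function on $\{0,1,2,\dots\}$, measurable in $\theta\in\mathbb S$. Given the latent traits, the counts $\tilde A_{ijq}\sim P(\cdot\,;\theta_{jq})$ are independent. The sample $\boldsymbol Z$ consists of the measures $Z_{iq}=\sum_j\tilde A_{ijq}\delta_{\tilde X_j}$, for $i\le n_q$ and $q\le d$. Thus the *columns* $\tilde A_j=(\tilde A_{ijq})_{i,q}$ are conditionally independent, with mass functions $L(\cdot\,;\boldsymbol\theta_j)$, where

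$$
L(c;\boldsymbol\theta)=\prod_{q=1}^d\prod_{i=1}^{n_q}P(c_{iq};\theta_q),\qquad c\in\{0,1,2,\dots\}^n .
$$

A trait is *observed* if its column is not zero, and *unseen* otherwise. As in Ghilotti et al. (2025), the number $K_n$ of observed traits is assumed almost surely finite. Remark 1 shows that nothing is lost by this.

Following the convention of that paper and of Broderick et al. (2013), we list the observed traits in uniformly random order. We write

$$
Y_\ell=(X_\ell,\boldsymbol\theta^*_\ell,A_\ell),\qquad \ell=1,\dots,K_n,
$$

for their labels, parameters and columns, and put $\boldsymbol A=(A_1,\dots,A_{K_n})$. If $\Psi'$ denotes the point process of the unseen traits, then by construction

$$
\tilde\Psi=\sum_{\ell=1}^{K_n}\delta_{(X_\ell,\boldsymbol\theta^*_\ell)}+\Psi'.
\tag{2}
$$

## 3 Distribution theory from a single coefficient

### 3.1 The joint law of observed and unseen traits

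Let $\mathbb Y$ be the space of triples $(x,\boldsymbol\theta,c)$ with $c\neq0$. Define a measure $\nu'$ on $\mathbb X\times\mathbb S^d$ and a measure $\nu^*$ on $\mathbb Y$ by

$$
\nu'(\mathrm dx\,\mathrm d\boldsymbol\theta)=L(0;\boldsymbol\theta)\,\nu(\mathrm dx\,\mathrm d\boldsymbol\theta),
\qquad
\nu^*(\mathrm dx\,\mathrm d\boldsymbol\theta\times\{c\})=L(c;\boldsymbol\theta)\,\nu(\mathrm dx\,\mathrm d\boldsymbol\theta).
$$

The total mass of $\nu^*$ is $\tau=\lambda\int\{1-L(0;\boldsymbol\theta)\}\rho_d(\mathrm d\boldsymbol\theta)$. For measurable $u:\mathbb X\times\mathbb S^d\to[0,1]$, put

$$
U=\prod_{j:\,\tilde A_j=0}u(\tilde X_j,\boldsymbol\theta_j),
\qquad
G(u)=\exp\Big\{-\int(1-u)\,\mathrm d\nu'\Big\}.
$$

**Proposition 1 (Joint law).** *We have $\tau<\infty$. For every such $u$, every $k\ge0$ and all measurable $B_1,\dots,B_k\subseteq\mathbb Y$,*

$$
\mathbb E\big[U\,\mathbf 1\{K_n=k,\;Y_1\in B_1,\dots,Y_k\in B_k\}\big]
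=G(u)\,\frac{e^{-\tau}}{k!}\prod_{\ell=1}^k\nu^*(B_\ell).
\tag{3}
$$

*Proof. Step 1: one expectation.* Let $h:\mathbb Y\to[0,1]$ be measurable. Give trait $j$ the weight $u(\tilde X_j,\boldsymbol\theta_j)$ if it is unseen, and $h(\tilde X_j,\boldsymbol\theta_j,\tilde A_j)$ if it is observed. Given the latent traits, these weights are independent and lie in $[0,1]$. Their conditional means are $g(\tilde X_j,\boldsymbol\theta_j)$, where

$$
g(x,\boldsymbol\theta)=u(x,\boldsymbol\theta)L(0;\boldsymbol\theta)+\sum_{c\ne0}h(x,\boldsymbol\theta,c)L(c;\boldsymbol\theta).
$$

The conditional mean of their product is therefore $\prod_jg(\tilde X_j,\boldsymbol\theta_j)$, by bounded convergence if there are infinitely many traits. Since $\sum_cL(c;\boldsymbol\theta)=1$, we have $\int(1-g)\,\mathrm d\nu=\int(1-u)\,\mathrm d\nu'+\int(1-h)\,\mathrm d\nu^*$. Hence (1) gives

$$
\mathbb E\Big[U\prod_{\ell=1}^{K_n}h(Y_\ell)\Big]=G(u)\exp\Big\{-\int(1-h)\,\mathrm d\nu^*\Big\}.
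\tag{4}
$$

The choice $u=1$, $h=1/2$ shows that $e^{-\tau/2}=\mathbb E\,2^{-K_n}>0$, so $\tau<\infty$. The choice $h=0$ gives (3) for $k=0$.

*Step 2: one coefficient.* For $k\ge1$, take $h=\sum_{r=1}^kt_r\mathbf 1_{B_r}$ with $t_1,\dots,t_k\in[0,1/k]$. Then (4) reads

$$
\mathbb E\Big[U\prod_{\ell=1}^{K_n}\sum_{r=1}^kt_r\mathbf 1_{B_r}(Y_\ell)\Big]
=G(u)\,e^{-\tau}\prod_{r=1}^ke^{t_r\nu^*(B_r)}.
$$

All terms are non-negative, so the left side can be expanded and integrated term by term. Both sides are then convergent power series on $[0,1/k]^k$, and their coefficients agree.

On the right, the coefficient of $t_1\cdots t_k$ is $G(u)e^{-\tau}\prod_r\nu^*(B_r)$. On the left, the product is homogeneous of degree $K_n$, so this monomial occurs only when $K_n=k$. Its coefficient is

$$
\sum_{\sigma}\mathbb E\big[U\,\mathbf 1\{K_n=k,\;Y_{\sigma(1)}\in B_1,\dots,Y_{\sigma(k)}\in B_k\}\big],
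$$

where $\sigma$ ranges over the permutations of $\{1,\dots,k\}$. The observed traits are in uniformly random order and $U$ does not depend on that order. So each of these $k!$ terms equals the left side of (3). $\square$

### 3.2 Marginal and posterior distributions

The two theorems now follow by choosing the sets $B_\ell$. For a column $c\ne0$, let $\kappa(c)=\int L(c;\boldsymbol\theta)\rho_d(\mathrm d\boldsymbol\theta)$. This is finite because $\lambda\kappa(c)\le\tau$.

**Theorem 1 (Marginal distribution, pETPF).** *Let $\tilde\Psi\sim\mathrm{PP}(\rho_d,\lambda,P_0)$, and let $\boldsymbol a=(a_1,\dots,a_k)$ be a list of non-zero columns $a_\ell=(a_{i\ell q})_{i,q}$. Then $\pi_n(\boldsymbol a)=\mathbb P(K_n=k,\boldsymbol A=\boldsymbol a)$ satisfies*

$$
\pi_n(\boldsymbol a)=\frac{\lambda^k}{k!}
\exp\Big\{-\lambda\int\Big(1-\prod_{q=1}^dP(0;\theta_q)^{n_q}\Big)\rho_d(\mathrm d\boldsymbol\theta)\Big\}
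\prod_{\ell=1}^k\int\prod_{q=1}^d\prod_{i=1}^{n_q}P(a_{i\ell q};\theta_q)\,\rho_d(\mathrm d\boldsymbol\theta).
$$

*Proof.* In (3) take $u=1$ and $B_\ell=\mathbb X\times\mathbb S^d\times\{a_\ell\}$, for which $\nu^*(B_\ell)=\lambda\kappa(a_\ell)$. $\square$

In particular, columns with $\kappa(c)=0$ almost surely do not occur. For every other non-zero column, define the probability measure

$$
H_c(\mathrm d\boldsymbol\theta)=L(c;\boldsymbol\theta)\,\rho_d(\mathrm d\boldsymbol\theta)/\kappa(c).
$$

**Theorem 2 (Posterior distribution).** *Let $\tilde\Psi\sim\mathrm{PP}(\rho_d,\lambda,P_0)$. Given a sample $\boldsymbol Z$ with labels $X_1,\dots,X_k$ and columns $a_1,\dots,a_k$,*

$$
\tilde\Psi\mid\boldsymbol Z\;\overset{d}{=}\;\sum_{\ell=1}^k\delta_{(X_\ell,\boldsymbol\theta^*_\ell)}+\Psi',
$$

*where $\boldsymbol\theta^*_1,\dots,\boldsymbol\theta^*_k,\Psi'$ are independent and*

*(i) $\boldsymbol\theta^*_\ell$ has law $H_{a_\ell}(\mathrm d\boldsymbol\theta)\propto\prod_{q}\prod_{i}P(a_{i\ell q};\theta_q)\,\rho_d(\mathrm d\boldsymbol\theta)$;*

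*(ii) $\Psi'\sim\mathrm{PP}(\rho_d',\lambda,P_0)$, with $\rho_d'(\mathrm d\boldsymbol\theta)=\prod_qP(0;\theta_q)^{n_q}\rho_d(\mathrm d\boldsymbol\theta)$.*

*Proof.* Let $\boldsymbol D$ be the ordered list of pairs $(X_\ell,A_\ell)$, $\ell\le K_n$. For measurable $C_\ell\subseteq\mathbb X$ and $T_\ell\subseteq\mathbb S^d$, consider the events

$$
E=\{K_n=k,\ \boldsymbol A=\boldsymbol a,\ X_\ell\in C_\ell\text{ for all }\ell\},
\qquad
F=E\cap\{\boldsymbol\theta^*_\ell\in T_\ell\text{ for all }\ell\}.
$$

Since $\nu^*(C\times T\times\{c\})=\lambda\kappa(c)P_0(C)H_c(T)$, identity (3) gives

$$
\mathbb P(E)=\pi_n(\boldsymbol a)\prod_{\ell}P_0(C_\ell),\qquad
\mathbb P(F)=\mathbb P(E)\prod_{\ell}H_{a_\ell}(T_\ell),\qquad
\mathbb E[U\mathbf 1_F]=\mathbb P(F)\,G(u).
$$

The third equality says that, conditionally on any such $F$ of positive probability, $\Psi'$ satisfies (1) with $\nu'=\lambda P_0\otimes\rho'_d$ in place of $\nu$. So it has the law in (ii), whatever $F$ is. The events $E$, together with the empty set, form a $\pi$-system generating $\sigma(\boldsymbol D)$. With the second equality, this shows that $\boldsymbol\theta^*_1,\dots,\boldsymbol\theta^*_k,\Psi'$ are independent given $\boldsymbol D$, with the laws in (i) and (ii). By (2), the stated law is the conditional law of $\tilde\Psi$ given $\boldsymbol D$.

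By the first equality, the observed labels are iid from $P_0$ given $K_n$, hence almost surely distinct. Therefore $\boldsymbol Z$, which is a function of $\boldsymbol D$, determines $\boldsymbol D$ up to order. The conditional law of $\tilde\Psi$ just found does not depend on the order, so it is also the conditional law given $\boldsymbol Z$. $\square$

Theorems 1 and 2 are Theorems S4 and S5 of Ghilotti et al. (2025), the most general form of their result.

**Remark 1.** The derivation of (4) remains valid for infinite $K_n$, with the product taken over all observed traits. It gives $\mathbb E s^{K_n}=e^{-(1-s)\tau}$ for $0<s<1$, where $s^\infty=0$. Hence $K_n$ is almost surely finite if $\tau<\infty$, and almost surely infinite if $\tau=\infty$. The finiteness assumption excludes only the case in which every event $\{K_n=k\}$ has probability zero.

### 3.3 Completely random vectors and finite trait models

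We now express the results in terms of random measures. The first corollary contains Theorems S1–S3 of Ghilotti et al. (2025), and the second contains their Theorems 1 and 2. Both are checked in Section S1.

**Corollary 1 (Completely random vectors).** *If $\tilde{\boldsymbol\mu}\sim\mathrm{CRV}(\rho_d,\lambda,P_0)$, the pETPF is that of Theorem 1, and*

$$
\tilde{\boldsymbol\mu}\mid\boldsymbol Z\;\overset{d}{=}\;\sum_{\ell=1}^k\boldsymbol\theta^*_\ell\,\delta_{X_\ell}+\boldsymbol\mu',
\tag{5}
$$

*where the $\boldsymbol\theta^*_\ell\sim H_{a_\ell}$ and $\boldsymbol\mu'\sim\mathrm{CRV}(\rho_d',\lambda,P_0)$ are independent. Given $\boldsymbol Z$, a vector of new observations, one per group, is distributed as the sum of two independent vectors. These are obtained by drawing counts, as in Section 2, from each of the two terms in (5).*

**Corollary 2 (Finite completely random vectors).** *Let $\tilde{\boldsymbol\mu}\sim\mathrm{FCRV}(H\times\dots\times H,\lambda,P_0)$, and put $p_0=\prod_q\int P(0;\theta)^{n_q}H(\mathrm d\theta)$. Then*

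$$
\pi_n(\boldsymbol a)=\frac{\lambda^k}{k!}\,e^{-\lambda(1-p_0)}\prod_{\ell=1}^k\prod_{q=1}^d\int\prod_{i=1}^{n_q}P(a_{i\ell q};\theta)\,H(\mathrm d\theta).
$$

*Moreover, in (5):*

*(i) the coordinates $\theta^*_{\ell q}$ are independent, with laws proportional to $\prod_iP(a_{i\ell q};\theta)H(\mathrm d\theta)$;*

*(ii) $\boldsymbol\mu'\sim\mathrm{FCRV}(H_1'\times\dots\times H_d',\lambda',P_0)$, where $\lambda'=\lambda p_0$ and $H'_q(\mathrm d\theta)\propto P(0;\theta)^{n_q}H(\mathrm d\theta)$. If $p_0=0$, this is read as $\boldsymbol\mu'=0$.*

The number of unseen traits is thus Poisson with mean $\lambda p_0$. In the following examples, $m_{\ell q}=\sum_ia_{i\ell q}$ and $(x)_m$ is the ascending factorial.

*Example 3 (Binary traits).* For Bernoulli counts and $H=\mathrm{Beta}(-\alpha,\alpha+\beta)$, we get $\theta^*_{\ell q}\sim\mathrm{Beta}(m_{\ell q}-\alpha,\ \alpha+\beta+n_q-m_{\ell q})$ and $\lambda'=\lambda\prod_q(\alpha+\beta)_{n_q}/(\beta)_{n_q}$.

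*Example 4 (Poisson counts).* For Poisson counts and $H=\mathrm{Gamma}(\alpha,\beta)$, we get $\theta^*_{\ell q}\sim\mathrm{Gamma}(\alpha+m_{\ell q},\ \beta+n_q)$ and $\lambda'=\lambda\prod_q\{\beta/(\beta+n_q)\}^{\alpha}$.

These values of $\lambda'$ agree with Theorem 2 of Ghilotti et al. (2025). Examples 5 and 6 in the October 2025 version of that paper print $\lambda(1-p_0)$ instead, which is the mean number of observed traits.

## 4 The role of the Poisson structure

### 4.1 Comparison with earlier derivations

The table lists what each approach uses beyond the specification of the model and basic measure theory.

| Approach | Ingredients |
|---|---|
| Ghilotti et al. (2025) | Small balls, inclusion–exclusion over the non-zero counts, first-order expansions, and a limit for each theorem |
| James (2017) | Exponential change of measure and multiple Palm disintegration |
| Mahler (2003), Williams (2015) | Densities of finite point processes, functional derivatives at point masses, and a Bayes formula for generating functionals |
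| Broderick et al. (2018) | Marking theorem, independence of thinnings, iid representation, priors with fixed atoms, and recursion over subjects |
| Section 3 | One conditional expectation and one coefficient |

The closest competitor is the argument of Broderick et al. (2018), shortened by marking each trait with its whole column so that no recursion is needed. That version is brief once its three Poisson process theorems are granted. Written out from (1), however, it needs the computation of Step 1 just to obtain the marking theorem. It must then show that the observed and unseen parts are independent Poisson processes, identify the observed part in law with an iid sample of Poisson size, and transfer this identity to the randomly ordered list.

Step 2 replaces all of these later stages. The independence, the product form and the factor $1/k!$ come from the same coefficient.

### 4.2 An arbitrary prior on the number of traits

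Independence of the observed and unseen parts is a conclusion of our argument and is never assumed. The argument therefore still applies when that independence fails.

**Proposition 2.** *In Example 2, let $N$ have an arbitrary law on $\{0,1,2,\dots\}$, with generating function $\varphi(s)=\mathbb E s^N$. Define $\kappa$, $H_c$ and $\rho'_d$ from $\rho_d=H^{(d)}$, and suppose that $p_0=\int L(0;\boldsymbol\theta)H^{(d)}(\mathrm d\boldsymbol\theta)$ lies in $(0,1)$. Then*

$$
\pi_n(\boldsymbol a)=\frac{\varphi^{(k)}(p_0)}{k!}\prod_{\ell=1}^k\kappa(a_\ell).
$$

*Theorem 2 holds with (ii) replaced as follows: $\Psi'$ consists of $N'$ iid draws from $P_0\otimes\rho'_d/p_0$, where $N'$ has generating function $s\mapsto\varphi^{(k)}(p_0s)/\varphi^{(k)}(p_0)$.*

The proof is in Section S2. A deterministic $N$ gives equation (8) of Ghilotti et al. (2025), and a negative binomial $N$ corresponds to their gamma hyperprior on $\lambda$. For binary traits in one group, priors of this type were analyzed by Ghilotti et al. (2024) and Beraha et al. (2025).

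## 5 Discussion

The marginal and posterior distributions of a partially exchangeable trait allocation model are both contained in identity (3). Its proof is the same for finite and infinite $\rho_d$, because only the finitely many observed traits are expanded in a power series. The unseen traits stay inside the bounded factor $U$.

The group structure enters only through the mass function $L$, and the proof uses only that $L(\cdot\,;\boldsymbol\theta)$ sums to one. Identity (3) therefore also holds with fixed subject-level covariates, or with dependence among the entries of a column. What the argument does need is conditional independence of different columns given the latent traits.

## References

Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Extended feature allocation models. arXiv:2502.10257.

Broderick, T., Pitman, J. and Jordan, M. I. (2013). Feature allocations, probability functions, and paintboxes. *Bayesian Analysis* 8, 801–836.

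Broderick, T., Wilson, A. C. and Jordan, M. I. (2018). Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli* 24, 3181–3221.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes, Volume I*, 2nd ed. Springer.

Ghilotti, L., Camerlenghi, F. and Rigon, T. (2024). Bayesian analysis of product feature allocation models. arXiv:2408.15806.

Ghilotti, L., Camerlenghi, F., Rigon, T. and Guindani, M. (2025). Bayesian nonparametric modeling of multivariate count data with an unknown number of traits. arXiv:2510.24526.

Griffiths, T. L. and Ghahramani, Z. (2011). The Indian buffet process: an introduction and review. *Journal of Machine Learning Research* 12, 1185–1224.

James, L. F. (2017). Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *Annals of Statistics* 45, 2016–2045. See also arXiv:1411.2936.

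Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Mahler, R. P. S. (2003). Multitarget Bayes filtering via first-order multitarget moments. *IEEE Transactions on Aerospace and Electronic Systems* 39, 1152–1178.

Moyal, J. E. (1962). The general theory of stochastic population processes. *Acta Mathematica* 108, 1–31.

Shen, Y., Masoero, L., Schraiber, J. G. and Broderick, T. (2024). Double trouble: predicting new variant counts across two heterogeneous populations. arXiv:2403.02154.

Stolf, F., Rigon, T. and Dunson, D. B. (2026). Bayesian inference on beta diversity via feature allocation models. arXiv:2608.11180.

Thibaux, R. and Jordan, M. I. (2007). Hierarchical beta processes and the Indian buffet process. *Proceedings of AISTATS*, 564–571.

Williams, J. L. (2015). Marginal multi-Bernoulli filters: RFS derivation of MHT, JIPDA, and association-based MeMBer. *IEEE Transactions on Aerospace and Electronic Systems* 51, 1664–1687.

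---

# Supplementary Material

## S1 Proofs of Section 3.3

*Proof of Corollary 1.* By Example 1, $\tilde{\boldsymbol\mu}$ is the image of $\tilde\Psi$ under the additive map $\sum_j\delta_{(x_j,\boldsymbol\theta_j)}\mapsto\sum_j\boldsymbol\theta_j\delta_{x_j}$. The sample is the same in both descriptions, so Theorem 1 applies unchanged. Applying the map to Theorem 2 gives (5). The measure $\rho'_d$ satisfies the integrability condition of Example 1 because $\rho'_d\le\rho_d$.

New observations are conditionally independent of $\boldsymbol Z$ given the latent traits. Their predictive law is therefore obtained by drawing the traits from the posterior and then drawing counts independently at each trait. The two terms of (5) are independent, and hence so are the two vectors of counts drawn from them. $\square$

*Proof of Corollary 2.* By Example 2, Corollary 1 applies with $\rho_d=H\times\dots\times H$. For every column $c$, including $c=0$,

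$$
L(c;\boldsymbol\theta)\,\rho_d(\mathrm d\boldsymbol\theta)=\prod_{q=1}^d\Big[\prod_{i=1}^{n_q}P(c_{iq};\theta_q)\,H(\mathrm d\theta_q)\Big]
$$

is a product measure. Taking total masses gives $\tau=\lambda(1-p_0)$ and the stated pETPF. Normalizing at $c=a_\ell$ gives (i).

If $p_0>0$, the case $c=0$ gives $\lambda\rho'_d=\lambda'\,H'_1\times\dots\times H'_d$, and Example 2 identifies the law of $\boldsymbol\mu'$ with that in (ii). If $p_0=0$, then $\rho_d'=0$ and there are no unseen traits. $\square$

## S2 Proof of Proposition 2

Define $\nu'$ and $\nu^*$ from the probability measure $\nu=P_0\otimes H^{(d)}$. Conditioning on $N$ shows that the left side of (1) now equals $\varphi(\int g\,\mathrm d\nu)$. The weights of Step 1, with the function $h$ of Step 2, give

$$
\mathbb E\Big[U\prod_{\ell=1}^{K_n}h(Y_\ell)\Big]=\varphi\Big(\int u\,\mathrm d\nu'+\sum_{r=1}^kt_r\,\nu^*(B_r)\Big).
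$$

The series $\varphi$ has non-negative coefficients, and $\int u\,\mathrm d\nu'\le p_0<1$. So the right side can be expanded in $t_1,\dots,t_k$, and the coefficient of $t_1\cdots t_k$ is $\varphi^{(k)}(\int u\,\mathrm d\nu')\prod_r\nu^*(B_r)$. The left side is expanded exactly as in Step 2. Hence (3) holds with $G(u)e^{-\tau}$ replaced by $\varphi^{(k)}(\int u\,\mathrm d\nu')$.

Taking $u=1$ and $B_\ell=\mathbb X\times\mathbb S^d\times\{a_\ell\}$ gives the pETPF. In particular, values of $k$ with $\varphi^{(k)}(p_0)=0$ have probability zero. For every other $k$, the three equalities in the proof of Theorem 2 hold with $G(u)$ replaced by

$$
\varphi^{(k)}\Big(\int u\,\mathrm d\nu'\Big)\Big/\varphi^{(k)}(p_0).
$$

This is the expected product of $u$ over $N'$ iid draws from $\nu'/p_0$, with $N'$ as in the statement. It depends on $F$ only through $k$, which is a function of the sample, so the rest of that proof applies unchanged. $\square$
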